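\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\X}{\mathbf X}
\newcommand{\bl}{{\boldsymbol l}}
\newcommand{\bk}{{\boldsymbol k}}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\I}{\mathcal I}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\psn}[2]{\langle #1,#2\rangle_n}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator*{\Argmin}{Argmin}

\title{Hierarchically orthogonal Gram--Schmidt estimation\\
for dependent variables: a short proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hierarchically orthogonal Gram--Schmidt procedure of Chastaing, Gamboa
and Prieur builds from a sample a system of functions adapted to the
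functional ANOVA of a model with dependent inputs. The main result of these
authors is the almost sure consistency of least squares on this random
system. In this paper, the result is derived from one observation: the span
of the system is not random. The estimator is therefore an empirical
projection onto a fixed finite-dimensional space, and the law of large
numbers applies directly. The proof needs no convergence of the basis
functions, and the original fourth moment assumption is removed. The same
tools then give the convergence of the basis, of the coefficients and of
each component.

\medskip
\noindent\textbf{AMS Subject Classification:} 62G08, 62J05
\end{abstract}

\section{Introduction}\label{sec:intro}

Variance-based sensitivity analysis shares the variability of a model output
among groups of inputs. For independent inputs, it rests on the orthogonal
decomposition of Hoeffding~\cite{hoeffding} and on the indices of
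Sobol~\cite{sobol}. For dependent inputs, Stone~\cite{stone},
Hooker~\cite{hooker} and Chastaing \textit{et al.}~\cite{cgp12} only ask that
each component be orthogonal to those indexed by a proper subset of its
variables. To estimate such components, Chastaing, Gamboa and
Prieur~\cite{cgp} introduce the Hierarchically Orthogonal Gram--Schmidt (HOGS)
procedure, which imposes these constraints on a tensor basis by means of the
empirical inner product. The output is then regressed on the resulting
functions. The main result of~\cite{cgp}, its Proposition~4.1, is the strong
consistency of this regression.

The proof in~\cite[Appendix~A]{cgp} follows the random basis through the
algorithm. A double induction, on the interaction order and on the index of
the function, shows that each empirical basis function converges in both the
theoretical and the empirical norm. On the way, products of estimated
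functions are expanded and the linear systems of the procedure are passed to
the limit. A trace computation then compares the regressions on the
empirical and on the theoretical basis. Champion \textit{et
al.}~\cite{champion} also begin by controlling the basis. They treat a
high-dimensional boosting variant with bounded basis functions and a split
sample, and obtain convergence in probability. More recently, Ferrere
\textit{et al.}~\cite{ferrere} avoid orthogonalization through an explicit
basis, for densities bounded above and away from zero; their estimator is a
different one.

Our purpose is to show that the convergence of the basis can be left out of
the argument. A least-squares fit depends on the regressors only through
their span, and the HOGS procedure does not change the span. What remains is
a linear regression on finitely many fixed functions.

The ingredients are known. Viewing a functional ANOVA fit as an empirical
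projection, to be split into components afterwards, is the approach of
Stone~\cite{stone} and Huang~\cite{huang}. That hierarchical orthogonality can
be enforced without altering the sum of the components also underlies the
purification algorithm of Lengerich \textit{et al.}~\cite{lengerich}. Our
Lemma~\ref{lem:proj} is the textbook consistency argument for least squares
with random regressors (see Christopeit and Helmes~\cite{ch} for more general
results), which is applied in~\cite{cgp} to an auxiliary estimator. The
linear independence of the tensor basis and the triangular form of the
theoretical procedure are also noted in~\cite{cgp}, where they serve to
invert a Gram matrix. Our contribution is to apply this triangular form to
the \emph{empirical} procedure, which eliminates the random basis from the
problem. Apart from linear algebra, the strong law of large numbers is the
only result that we use without proof.

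Section~\ref{sec:settings} fixes the notation, and Section~\ref{sec:hogs}
recalls the procedure. The estimator and the convergence results are
presented in Section~\ref{sec:estimation}, and Section~\ref{sec:conclusion}
concludes. Appendix~\ref{app} contains the complete proofs.

\section{First settings}\label{sec:settings}

Let $\X=(X_1,\dots,X_p)$ have distribution $P_\X$, let $Y$ be a real
square-integrable output, and let $(y^s,\mathbf x^s)_{s\ge1}$ be independent
copies of $(Y,\X)$. For square-integrable functions $f,g$ of $(Y,\X)$, put
\[
\ps fg=\mathbb E\big(f(Y,\X)g(Y,\X)\big),\qquad
\psn fg=\frac1n\sum_{s=1}^n f(y^s,\mathbf x^s)\,g(y^s,\mathbf x^s),
\]
and write $\|f\|^2=\ps ff$ and $\|f\|_n^2=\psn ff$.

Let $S$ be a nonempty collection of subsets of $\{1,\dots,p\}$, stable under
taking subsets. Proposition~4.1 of~\cite{cgp} concerns the collection of all
subsets; allowing any $S$ covers truncated models at no cost. Fix $L\ge1$
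and, for each $i$, an orthonormal system
$(\psi^i_0=1,\psi^i_1,\dots,\psi^i_L)$ of $L^2(P_{X_i})$, with span $H_i^L$.
For a multi-index $\bl\in\{0,\dots,L\}^p$, set
\[
u(\bl)=\{i:\ l_i\ne0\},\qquad
\psi_\bl(\mathbf x)=\prod_{i\in u(\bl)}\psi^i_{l_i}(x_i).
\]
Thus $\bl$ encodes the pair $(u,\boldsymbol{l_u})$ of~\cite{cgp}. Let
$\I=\{\bl:\ u(\bl)\in S\}$ and $m=|\I|$, and define the spaces of functions
\[
H_u^L=\bigotimes_{i\in u}H_i^L=\Span\{\psi_\bl:\ u(\bl)\subseteq u\},\qquad
H^L=\sum_{u\in S}H_u^L=\Span\{\psi_\bl:\ \bl\in\I\}.
\]
None of them depends on the sample. We work throughout under two conditions
of~\cite{cgp}, whose labels we keep:
\begin{itemize}
\item[] (C.3)\quad $\psi_\bl\in L^2(P_\X)$ for every $\bl\in\I$;
\item[] (H.1)\quad $P_\X$ and $\bigotimes_iP_{X_i}$ have the same null sets.
\end{itemize}
The $\psi_\bl$ are orthonormal for $\bigotimes_iP_{X_i}$, so by (H.1) no
nontrivial combination of them vanishes $P_\X$-a.e. Hence $H^L$ has dimension
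$m$, and $\ps\cdot\cdot$ is positive definite on it.

\section{The hierarchically orthogonal Gram--Schmidt procedure}\label{sec:hogs}

The empirical system $(\hat\phi_\bl)_{\bl\in\I}$ of~\cite{cgp} is built in two
steps.
\begin{enumerate}
\item \textbf{Initialization.} Set $\hat\phi_{\boldsymbol0}=1$. For each
$\{i\}\in S$, orthonormalize $(1,\psi^i_1,\dots,\psi^i_L)$ for
$\psn\cdot\cdot$ by the Gram--Schmidt algorithm. This gives
$(1,\hat\phi^i_1,\dots,\hat\phi^i_L)$, and we set
$\hat\phi_\bl=\hat\phi^i_{l_i}$ when $u(\bl)=\{i\}$.

\item \textbf{Interactions.} Write
$\hat\pi_\bl=\prod_{i\in u(\bl)}\hat\phi^i_{l_i}$ for $\bl\in\I$. Taking the
$\bl$ with $|u(\bl)|\ge2$ by increasing $|u(\bl)|$, set
\begin{equation}\label{eq:hogs}
g_\bl=\hat\pi_\bl+\sum_{\bk:\ u(\bk)\subsetneq u(\bl)}
\lambda_{\bk,\bl}\,\hat\phi_\bk,
\qquad \hat\phi_\bl=g_\bl/\|g_\bl\|_n,
\end{equation}
where the $\lambda_{\bk,\bl}$ are chosen so that
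$\psn{g_\bl}{\hat\phi_\bk}=0$ for every $\bk$ in the sum.
\end{enumerate}
The theoretical system $(\phi_\bl)_{\bl\in\I}$ is obtained in the same way
from $\ps\cdot\cdot$, in which case Step~1 changes nothing. The division
in~\eqref{eq:hogs} enforces $\|\phi_\bl\|=\|\hat\phi_\bl\|_n=1$, which is
Assumption (H.2) of~\cite{cgp}. We check in Appendix~\ref{app} that the
theoretical system is well defined, and that almost surely the empirical one
is well defined for all large $n$.

\section{Estimation of the components}\label{sec:estimation}

\subsection{Least-squares estimation}

The regression model of~\cite{cgp}, with true parameter
$\bb^0\in\mathbb R^m$, is
\begin{equation}\label{eq:model}
Y=\eta^R(\X)+\varepsilon,\qquad
\eta^R=\sum_{\bl\in\I}\beta^0_\bl\,\phi_\bl,\qquad
\mathbb E(\varepsilon^2)<\infty,\qquad
\ps\varepsilon{\phi_\bl}=0\quad\forall\,\bl\in\I.
\end{equation}
For $\bl=\boldsymbol0$, the last condition reads $\mathbb E(\varepsilon)=0$.
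The noise need not be independent of $\X$. Given a parameter set
$\Theta\subseteq\mathbb R^m$, the estimator is
\begin{equation}\label{eq:lse}
\hat\eta^R=\sum_{\bl\in\I}\hat\beta_\bl\,\hat\phi_\bl,\qquad
\hat\bb\in\Argmin_{\bb\in\Theta}
\Big\|Y-c_n-\sum_{\bl\in\I}\beta_\bl\,\hat\phi_\bl\Big\|_n^2 ,
\end{equation}
where one and the same sample is used for the basis and for the fit.
In~\cite{cgp}, $Y$ is assumed centered and $c_n$ is the empirical mean
$\psn Y1$. We allow either this choice, or $c_n=0$ with $\mathbb E(Y)$
arbitrary. The components $\eta_u^R$ and $\hat\eta_u^R$ are the parts of the
sums defining $\eta^R$ and $\hat\eta^R$ for which $u(\bl)=u$.

\subsection{Asymptotic results}

The set $\Theta$ is left unspecified in~\cite{cgp}, whose proof uses the
ordinary least-squares formula, that is, $\Theta=\mathbb R^m$. The result
proved there is the following.

\begin{proposition}\label{prop:main}
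Assume (C.3), (H.1) and~\eqref{eq:model}, and let $\Theta=\mathbb R^m$. Almost
surely, $\hat\eta^R$ is uniquely defined for all large $n$, and
\[
\|\hat\eta^R-\eta^R\|\longrightarrow0\qquad\text{as } n\to+\infty .
\]
\end{proposition}

The original statement has a further assumption (H.3), namely that the
$\hat\phi^i_j$ have finite fourth moments. We do not need it. For instance,
with $L=1$ and $\psi_1^i(x)=x$, independent standardized inputs with infinite
fourth moments satisfy (C.3) and (H.1), but not (H.3).

The next statement is not needed for Proposition~\ref{prop:main}. It recovers
the intermediate conclusions of the original proof, and it extends the result
to every parameter set containing the true parameter.

\begin{proposition}\label{prop:comp}
Assume (C.3), (H.1) and~\eqref{eq:model}. Let $\Theta\subseteq\mathbb R^m$
contain $\bb^0$, and let $\hat\bb$ be, for large $n$, any minimizer
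in~\eqref{eq:lse}. Almost surely, for all $\bl\in\I$ and $u\in S$,
\[
\|\hat\phi_\bl-\phi_\bl\|\to0,\qquad \hat\bb\to\bb^0,\qquad
\|\hat\eta^R_u-\eta^R_u\|\to0,\qquad \|\hat\eta^R-\eta^R\|\to0 .
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app}. As in~\cite{cgp}, the
integers $L$ and $p$ are fixed. Huang~\cite{huang} lets the approximation
spaces grow with $n$ and obtains rates in probability, under boundedness
conditions on the input density that are not assumed here.

\begin{remark}
The generalized sensitivity indices of~\cite{cgp12} are sums of covariances
between components, divided by the variance of $Y$. For nonempty $u,v\in S$,
the empirical covariance of $\hat\eta_u^R$ and $\hat\eta_v^R$ is
$\psn{\hat\eta_u^R}{\hat\eta_v^R}$. By Proposition~\ref{prop:comp}
and~\eqref{eq:lln} below, it tends almost surely to
$\ps{\eta_u^R}{\eta_v^R}$. So, if $Y$ has positive variance, the plug-in
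indices converge almost surely to those computed from the $\eta_u^R$.
\end{remark}

\section{Conclusions and perspectives}\label{sec:conclusion}

The HOGS procedure decides how the ordinary least-squares fit is shared among
the components, but it has no effect on the fit itself. Consistency thus
follows from finitely many laws of large numbers. The invariance of the span
holds for every $L$, so it can also serve when $L$ grows with $n$. Penalized
estimators, in contrast, do depend on the basis, and in high dimension they
call for quantitative bounds such as those of~\cite{champion}.

\appendix
\section{Convergence results}\label{app}

By the Cauchy--Schwarz inequality, the products $\psi_\bk\psi_\bl$ and
$Y\psi_\bl$ are integrable. The strong law of large numbers gives, almost
surely,
\begin{equation}\label{eq:lln}
\psn{\psi_\bk}{\psi_\bl}\to\ps{\psi_\bk}{\psi_\bl},\qquad
\psn Y{\psi_\bl}\to\ps Y{\psi_\bl},\qquad\forall\,\bk,\bl\in\I .
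\end{equation}
We fix a sample sequence satisfying~\eqref{eq:lln}; everything below is
deterministic. Since $\psi_{\boldsymbol0}=1$, we have $c_n\to0$. Since
positive definite matrices form an open set among symmetric matrices,
$\psn\cdot\cdot$ is positive definite on $H^L$ for all large $n$, and we
consider only such $n$. For a subspace $F\subseteq H^L$, let $\Pi_F$ and
$\hat\Pi_F$ be the orthogonal projections onto $F$ for $\ps\cdot\cdot$ and
$\psn\cdot\cdot$. Thus $\hat\Pi_FZ$ is the unique function $f\in F$ that
minimizes $\|Z-f\|_n$.

\subsection{Preliminary results}

\begin{lemma}\label{lem:span}
The HOGS procedure is well defined, and for each $u\in S$ the $\hat\phi_\bl$
with $u(\bl)\subseteq u$ form a basis of $H_u^L$. In particular, the $m$
functions $\hat\phi_\bl$ span $H^L$, so they form a basis of it. The same
holds for the $\phi_\bl$.
\end{lemma}

\begin{proof}
Step~1 changes the basis of each $H_i^L$ and keeps the function $1$. Hence the
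products $\hat\pi_\bl$ with $u(\bl)\subseteq u$ form a basis of
$\bigotimes_{i\in u}H_i^L=H_u^L$. Those with $|u(\bl)|\le1$ already equal
$\hat\phi_\bl$, and Step~2 replaces the others one at a time. When
$\hat\pi_\bl$ is replaced, the $\hat\phi_\bk$ in~\eqref{eq:hogs} are other
members of the current basis. Their Gram matrix is therefore invertible,
which determines the $\lambda_{\bk,\bl}$. Adding to one member of a basis a
combination of the others leaves a basis; in particular $g_\bl\neq0$. So does
dividing this member by its norm. The argument for $\ps\cdot\cdot$ is
identical.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $F$ be a fixed subspace of $H^L$, and let $Z=Y$ or $Z\in H^L$. Then
$\|\hat\Pi_FZ-\Pi_FZ\|\to0$.
\end{lemma}

\begin{proof}
Take a basis $(e_j)$ of $F$ that is orthonormal for $\ps\cdot\cdot$. By the
normal equations, the coordinate vector of $\hat\Pi_FZ$ is $G_n^{-1}z_n$,
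where $G_n=(\psn{e_j}{e_k})_{j,k}$ and $z_n=(\psn Z{e_j})_j$.
By~\eqref{eq:lln} and bilinearity, $G_n$ tends to the identity matrix and
$z_n$ tends to $(\ps Z{e_j})_j$, the coordinate vector of $\Pi_FZ$.
\end{proof}

\subsection{Main convergence results}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemma~\ref{lem:span}, both $(\phi_\bl)$ and $(\hat\phi_\bl)$ are bases of
$H^L$, a space that contains the constants. So the model~\eqref{eq:model} and
the definition~\eqref{eq:lse} say respectively that
\[
\eta^R=\Pi_{H^L}Y,\qquad
\hat\eta^R=\hat\Pi_{H^L}(Y-c_n)=\hat\Pi_{H^L}Y-c_n .
\]
As $c_n\to0$, Lemma~\ref{lem:proj} gives $\|\hat\eta^R-\eta^R\|\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
All limits of functions are taken in the finite-dimensional space $H^L$, where
convergence for $\|\cdot\|$ means convergence of the coordinates on
$(\psi_\bl)$.

\emph{The basis.} For a fixed subspace $F$, Lemma~\ref{lem:proj} shows that
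the matrix of $\hat\Pi_F$ on $H^L$ tends to that of $\Pi_F$. Together
with~\eqref{eq:lln}, this yields
\begin{equation}\label{eq:residual}
f_n\to f\notin F\quad\Longrightarrow\quad
\frac{f_n-\hat\Pi_Ff_n}{\|f_n-\hat\Pi_Ff_n\|_n}\to
\frac{f-\Pi_Ff}{\|f-\Pi_Ff\|}.
\end{equation}
With $f_n=f=\psi^i_j$ and $F=\Span\{\psi^i_0,\dots,\psi^i_{j-1}\}$, this reads
$\hat\phi^i_j\to\psi^i_j$. The coordinates of a tensor product are the
products of the coordinates of its factors, so $\hat\pi_\bl\to\psi_\bl$. Now
let $|u(\bl)|\ge2$. By Lemma~\ref{lem:span}, the $\hat\phi_\bk$
in~\eqref{eq:hogs} span the fixed space $F=\sum_{v\subsetneq u(\bl)}H_v^L$,
and so do the corresponding $\phi_\bk$. With $f_n=\hat\pi_\bl$ and
$f=\psi_\bl\notin F$, \eqref{eq:residual} therefore reads
$\hat\phi_\bl\to\phi_\bl$.

\emph{The coefficients.} Let $\tilde\bb$ be the minimizer in~\eqref{eq:lse}
over all of $\mathbb R^m$. By Proposition~\ref{prop:main},
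$\sum_\bl\tilde\beta_\bl\hat\phi_\bl\to\sum_\bl\beta^0_\bl\phi_\bl$. Since the
matrix of the basis $(\hat\phi_\bl)$ in the basis $(\phi_\bl)$ tends to the
identity, $\tilde\bb\to\bb^0$. By Pythagoras' theorem, the criterion
in~\eqref{eq:lse} equals its value at $\tilde\bb$ plus $Q_n(\bb-\tilde\bb)$,
where $Q_n(\mathbf a)=\|\sum_\bl a_\bl\hat\phi_\bl\|_n^2$. These quadratic
forms converge to the positive definite form
$\|\sum_\bl a_\bl\phi_\bl\|^2$. As $\bb^0\in\Theta$, there is $\kappa>0$ such
that, for large $n$,
\[
\kappa\,\|\hat\bb-\tilde\bb\|_2^2\le Q_n(\hat\bb-\tilde\bb)
\le Q_n(\bb^0-\tilde\bb)\longrightarrow0 ,
\]
where $\|\cdot\|_2$ is the Euclidean norm. Hence $\hat\bb\to\bb^0$, and
$\hat\beta_\bl\hat\phi_\bl\to\beta^0_\bl\phi_\bl$ for each $\bl$. Summing over
the $\bl$ with $u(\bl)=u$, or over all of $\I$, gives the last two limits.
\end{proof}

\end{document}
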